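\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mustar}{\mu^\star}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sA}{\mathsf{A}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\val}{val}

\title{EMA Beyond Quadratics:\\ The Minimax Cost of Bias Correction\\ for Smooth, Strongly Convex Losses}
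\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a quadratic loss, averaging the iterates of constant learning rate SGD recovers the minimizer. On other losses the average can settle at the wrong point. We determine how much of this bias can be removed by any post-processing of the trajectory. We consider $d$-dimensional problems in which every per-sample loss is strongly convex, the gradient noise is a well-conditioned smooth function of a Gaussian vector, and derivatives are bounded in operator norm. Let the learning rate be $\eta\lesssim 1/d$, and let the number of steps $n$ lie between the burn-in time and a fixed power of $1/\eta$, with higher powers requiring more derivatives. We show that the minimax squared error for estimating the minimizer is, up to constants,
\[
\min_{k\ge0}\Big\{(\eta d)^{2k+2}+\frac{d^{k+1}}{n}\Big\}.
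\]
Thus the bias can be corrected to any fixed order from a single run, with the loss and the noise law unknown, but each order multiplies the variance by $d$. In particular, plain tail averaging is rate optimal between burn-in and step $\eta^{-2}$. If the learning rate may vary, even adaptively, in $[(1-\delta)\eta,\eta]$ with $\delta\le1/2$, then in the corresponding range of $n$ the optimal price of each order is $\min\{d,\delta^{-2}\}$.
\end{abstract}

\section{Introduction}

An appealing way to train a model is to hold the learning rate fixed and deal with the noise afterwards. The usual tool is an average of the iterates \cite{polyak}, most often an exponential moving average (EMA). Block and Zhang \cite{bema} cast this as a statistical problem: a \emph{stabilizer} observes one optimization trajectory and estimates the minimizer. For a quadratic loss with known Hessian they identified an optimal unbiased stabilizer, whose practical form they call \textsf{BEMA}. Their experiments suggest that such post-processing might make learning rate decay unnecessary, and they ask what could be gained by designing the optimizer and the stabilizer together.

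The quadratic model leaves out a central obstacle. In that model the only bias of the average is its memory of the initialization, which fades. When the loss has a nonzero third derivative, the noise itself displaces the average, by as much as order $\eta d$ at learning rate $\eta$ in dimension $d$, and the displacement is permanent \cite{ddb}. The standard remedies decay the learning rate or combine runs at different learning rates. Neither can be applied to a run that has already finished. This leads to our question.
\begin{quotation}
\emph{When the loss is not quadratic, how much of the bias of iterate averaging can be removed from a single trajectory, and at what cost?}
\end{quotation}

We answer this up to constants for the class of smooth, strongly convex problems with well-conditioned noise defined in Section~\ref{sec:prelim}. Let $\eta d\lesssim1$, and suppose that the learning rate stays in $[(1-\delta)\eta,\eta]$ for some $\delta\le1/2$. The case $\delta=0$ is pure post-processing. For runs that are past burn-in, and up to a length determined by the available smoothness, the minimax squared error after $n$ steps is of order
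\begin{equation}\label{eq:rate}
\min_{k\ge0}\Big\{(\eta d)^{2k+2}+\frac dn\,D^k\Big\},\qquad D=\min\{d,\delta^{-2}\}.
\end{equation}
The term $k=0$ is the error of plain averaging. At a constant learning rate, \textbf{every fixed order of bias can be removed, and each order costs a factor of $d$ in variance}. The optimal error therefore descends a staircase, and crossing one plateau takes a run that is $d$ times longer. Varying the learning rate does not improve the rate until $\delta$ exceeds $d^{-1/2}$. Beyond that point, \textbf{an extrapolation scheme with a single buffer is optimal among all adaptive schedules in the window and all stabilizers}.

The lower bound holds because the iterates concentrate on a thin shell around the minimizer, so a stabilizer must extrapolate from the shell to its center. The matching upper bound is the main work. A correction of order $k$ depends on a derivative tensor with about $d^{2k+1}$ entries and on the unknown, non-Gaussian stationary law. We expand the minimizer in cumulants of the trajectory, and show that the number of cycles in each term controls both its size and the variance of its estimate.

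Section~\ref{sec:theory} gives the lower bound and the optimal stabilizer at a constant learning rate. Section~\ref{sec:practice} treats varying learning rates and states \eqref{eq:rate} precisely as Theorem~\ref{thm:minimax}. Related work is discussed in Section~\ref{sec:related}, and the proofs are in Appendix~\ref{app:proofs}.

\section{Mathematical Preliminaries}\label{sec:prelim}

We study SGD in discrete time,
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\eta_t g_t,\qquad g_t=G(\theta_t,\xi_t),\qquad \theta_0=0\in\R^d,
\end{equation}
where $\xi_0,\xi_1,\dots$ are independent standard Gaussian vectors of any finite dimension. Fix $0<\alpha\le 1/2$, $\beta\ge2$ and an integer $s\ge2$. Let $\cP_d$ be the class of $C^s$ maps $G$ with the following properties.
\begin{enumerate}
\item The Jacobian $\partial_\theta G(\theta,\xi)$ is always symmetric, with spectrum in $[\alpha,\beta]$.
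\item The derivatives of $G$ in $(\theta,\xi)$ of orders $1,\dots,s$ have operator norm at most $\beta$.
\item $\Cov(G(\theta,\xi))\succeq\alpha\bI$ for every $\theta$.
\item The mean $h(\theta)=\E\,G(\theta,\xi)$ vanishes at a point $\mustar$ with $|\mustar|\le1$.
\end{enumerate}
By the first property, $h=\nabla f$ for a strongly convex loss $f$ with minimizer $\mustar$. The basic example is $G=\nabla f(\theta)+\bSigma\xi$, whose diffusion approximation is the general model of \cite{bema}. The class also allows noise that is skewed or depends on $\theta$.

For $0\le\delta\le1/2$, a \emph{$\delta$-procedure} chooses each $\eta_t\in[(1-\delta)\eta,\eta]$ as a function of the past, and after $n$ steps returns an estimate $\muhat$ computed from the trajectory. It may be randomized, and it knows $d,n,\eta,\delta,\alpha,\beta,s$ but not $G$. It can read the gradients $g_t$ off the trajectory. A $0$-procedure is a stabilizer in the sense of \cite{bema}. We want to determine
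\[
\cR_n(d,\eta,\delta)=\inf_{\delta\text{-procedures}}\ \sup_{G\in\cP_d}\ \E|\muhat-\mustar|^2 .
\]
Throughout the paper we assume $0<\eta\le1/(\beta d)$ and write
\[
\rho=\eta d,\qquad T=\eta n,\qquad D=\min\{d,\delta^{-2}\}.
\]
Here $\rho$ is the order of the squared distance from a stationary iterate to $\mustar$, and $T$ is the horizon in continuous time. We say that $n$ is \emph{past burn-in} if $n\ge2$ and $T\ge C_0\log n$, where $C_0=C_0(\alpha,\beta,s)$ is a sufficiently large constant. In that case $n\ge1/\eta\ge d$.

\paragraph{Notation.} The Euclidean norm is $|\cdot|$, and $\|Z\|_p=(\E|Z|^p)^{1/p}$. For a tensor, $\fro{\cdot}$ is the Frobenius norm and $\op{\cdot}$ is the largest value obtained by placing a unit vector in each slot. Square brackets denote contraction, and $\kappa$ denotes a joint cumulant. Constants $c,C>0$ may change from line to line. They depend only on $\alpha,\beta,s$, the order $k$, and any moment exponent in use. They never depend on $d,n,\eta$ or $\delta$.

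\section{Optimal Stabilization Beyond Quadratic Losses}\label{sec:theory}

We begin with the lower bound. It holds near \emph{every} problem with additive Gaussian noise that is initialized within the noise floor, including the quadratic ones.

\begin{theorem}\label{thm:lower}
Let $k\ge0$, $n\ge1$ and $0\le\delta\le1/2$. Suppose that $G_0=\nabla f_0(\theta)+\bSigma\xi$ belongs to $\cP_d$ and that its minimizer has norm at most $\sqrt\rho$. There is a finite family of functions $\Delta$, whose derivatives of orders $1,\dots,s+1$ have operator norm at most $\alpha/8$, with the following property. Every $\delta$-procedure, even one that knows $f_0$ and $\bSigma$, satisfies
\[
\E|\muhat-\mustar|^2\ \ge\ c\,\min\Big\{\rho^{2k},\ \frac dn\,D^k\Big\}
\]
on one of the problems $G_0+\nabla\Delta$. The same lower bound holds for $\cR_n(d,\eta,\delta)$.
\end{theorem}

The shell occupied by the iterates has radius of order $\sqrt\rho$ and relative width at most of order $D^{-1/2}$. A perturbation that vanishes to order $k$ on the shell is therefore smaller along the trajectory than at the center, by a factor $D^{k/2}$. Smoothness allows such a perturbation to move the minimizer by order $\rho^k$.

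A decaying learning rate attains error $O(d/n)$ past burn-in \cite{stich}. Taking $k=1$ shows that, at a constant learning rate, every stabilizer loses a factor of at least $c\min\{\eta^2dn,\,d\}$ against this rate in the worst case. This includes \textsf{BEMA}. For comparison, plain averaging has the following guarantee.

\begin{proposition}\label{prop:ema}
Let $\eta_t=\eta$ and let $n$ be past burn-in. For every $G\in\cP_d$, the average $\bar\theta$ of the last $\lfloor n/2\rfloor$ iterates satisfies $\E|\bar\theta-\mustar|^2\le C(\rho^2+d/n)$.
\end{proposition}

When $n\le\eta^{-2}$ we have $\rho^2\le d^2/n$. The cases $k=0,1$ of Theorem~\ref{thm:lower} then show that no stabilizer improves on $\bar\theta$ by more than a constant in the worst case. For longer runs the lower bound leaves room for improvement, and all of it can be realized.

\begin{theorem}\label{thm:upper}
Let $k\ge0$ and $s\ge6k+2$. Let $\eta_t=\eta$ and let $n$ be past burn-in. There is a stabilizer $\muhat_k$ such that, for every $G\in\cP_d$,
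\[
\E|\muhat_k-\mustar|^2\le C\Big(\rho^{2k+2}+\frac{d^{k+1}}n\Big).
\]
\end{theorem}

We now construct $\muhat_k$. Let $X$ be a stationary iterate, $g$ the stochastic gradient taken there, $P$ the law of $(X,g)$, and $m=\E X$. Define the normalized cumulant tensors
\[
S_j=\eta^{1-j}\,\kappa(\underbrace{X,\dots,X}_{j})\quad(j\ge2),\qquad
B_j=\eta^{-j}\,\kappa(g,\underbrace{X,\dots,X}_{j})\quad(j\ge1),
\]
and the matrices $\bQ=S_2^{-1}$ and $\bJ=S_2B_1^{-1}$. We will show that all of these, up to the orders we use, have bounded operator norm. The matrix $\bJ$ plays the role of the inverse Hessian.

A \emph{network} is a finite connected multigraph, with self-loops allowed, that may also have dangling half-edges called \emph{free legs}. Each vertex carries a tensor with one slot for each incident half-edge. If the graph has $\ell$ independent cycles, the \emph{value} of the network is $\eta^\ell$ times the tensor obtained by contracting along all edges.

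\begin{proposition}\label{prop:expansion}
Let $k\ge1$ and $s\ge6k+2$. There is a finite linear combination $\Psi_k$ of network values, with graphs and coefficients depending only on $k$, such that for every $G\in\cP_d$,
\[
|m-\Psi_k-\mustar|\le C\rho^{k+1}.
\]
Each network in $\Psi_k$ has one free leg and between $1$ and $k$ independent cycles. Its vertices carry $\bQ$, $\bJ$, $S_j$ with $2\le j\le2k+1$, or $B_j$ with $1\le j\le2k$.
\end{proposition}

The proof gives an explicit rule for generating $\Psi_k$. For $k=1$ it yields
\begin{equation}\label{eq:first}
\mustar=\E\Big[(X-\bJ g)\Big(1-\frac{M-d}2\Big)\Big]+O(\rho^2),\qquad M=(X-m)^\top\Cov(X)^{-1}(X-m).
\end{equation}
In discrete time, the estimator behind \textsf{BEMA} is the flat average of the Newton points $\theta_t-\bA^{-1}g_t$, where $\bA$ is the Hessian. Formula \eqref{eq:first} reweights these points according to the Mahalanobis distance of $\theta_t$ from the mean. The weights fluctuate on the scale $\sqrt d$, which accounts for the extra factor of $d$ in the variance.

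If $k=0$ or $T<d$, we set $\muhat_k=\bar\theta$. Otherwise we estimate $m-\Psi_k$. With $\bQ$ and $\bJ$ held fixed, this is a polynomial in the moments of $P$, of degree at most some $N=N(k)$.
\begin{enumerate}
\item Cut the run into segments $0,\dots,N$ of length $2n_0$, where $n_0=\lfloor n/(2N+2)\rfloor$. Let $\widehat P_a$ be the empirical law of $(\theta_t,g_t)$ on the second half of segment $a$.
\item Let $\widehat S$ and $\widehat B$ be the matrices $S_2$ and $B_1$ computed under $\widehat P_0$. Put $\widehat\bQ=\widehat S^{-1}$ and $\widehat\bJ=\widehat S\widehat B^{-1}$. Replace either one by zero if it is undefined or if its norm exceeds a large constant $C_1$.
\item Substitute $\widehat\bQ,\widehat\bJ$ into $m-\Psi_k$ and expand the result into monomials in the moments. Evaluate the factors of each monomial under distinct measures among $\widehat P_1,\dots,\widehat P_N$, and average over all such assignments. The result is $\muhat_k$.
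\end{enumerate}

\section{Practical Considerations: Letting the Learning Rate Move}\label{sec:practice}

The stabilizer $\muhat_k$ makes one pass over the trajectory, but it stores $O(d^{2k+1})$ moments, and by Theorem~\ref{thm:lower} it can only help on very long runs. A small change to the optimizer reduces both costs. Algorithm~\ref{alg:rr} is classical Richardson--Romberg extrapolation \cite{talay,ddb}, with its learning rates placed inside the permitted window and visited in a single run. Like EMA, it keeps one extra copy of the parameters.

\begin{algorithm}[h]
\caption{Richardson--Romberg averaging in a window}\label{alg:rr}
\textbf{Input:} order $k\ge1$, learning rate $\eta$, width $\delta>0$, budget $n$.\\
\textbf{Set} $n_0\gets\lfloor n/(2k+2)\rfloor$, $\muhat\gets0$, and $\gamma_i\gets(1-\delta i/k)\eta$ for $0\le i\le k$.\\
\For{$i=0,\dots,k$}{
$\lambda_i\gets\prod_{j\ne i}\gamma_j/(\gamma_j-\gamma_i)$.\\
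Take $n_0$ steps at learning rate $\gamma_i$.\\
Take $n_0$ more steps at learning rate $\gamma_i$, adding $\lambda_i\theta_t/n_0$ to $\muhat$ after each.
}
\textbf{Return} $\muhat$.
\end{algorithm}

\begin{theorem}\label{thm:rr}
Let $k\ge1$, $s\ge2k+2$ and $0<\delta\le1/2$, and let $n$ be past burn-in. For every $G\in\cP_d$, Algorithm~\ref{alg:rr} satisfies
\[
\E|\muhat-\mustar|^2\le C\Big(\rho^{2k+2}+\frac dn\,\delta^{-2k}\Big).
\]
\end{theorem}

The bias term does not deteriorate as the learning rates approach one another, and it depends on the dimension only through $\rho$. Combining the three theorems gives our main result.

\begin{theorem}\label{thm:minimax}
Let $K\ge0$ and $s\ge6K+2$. Let $d\ge1$, $0<\eta\le1/(\beta d)$ and $0\le\delta\le1/2$. If $n$ is past burn-in and $n\le d\,(D/\rho^2)^{K+1}$, then
\[
c\ \le\ \frac{\cR_n(d,\eta,\delta)}{\min_{k\ge0}\big\{\rho^{2k+2}+dD^k/n\big\}}\ \le\ C,
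\]
where $c$ and $C$ depend only on $\alpha,\beta,s$.
\end{theorem}

For $\delta=0$, the upper restriction on $n$ holds whenever $n\le\eta^{-(K+1)}$. Within the range of the theorem, the risk at a constant learning rate stays of order $\rho^{2k}$ throughout $d^k/\rho^{2k}\le n\le d^{k+1}/\rho^{2k}$, for each $k\ge1$. These are the plateaus of the staircase. A window of width $\delta>d^{-1/2}$ shortens each plateau from a factor $d$ to a factor $\delta^{-2}$.

\section{Related Work}\label{sec:related}

\paragraph{Stabilizers and Iterate Averaging.} Our formulation comes from Block and Zhang \cite{bema}, whose guarantees concern quadratic losses. Au and Block \cite{pace} study how to control the optimizer when the returned model is an iterate average. Meterez et al.\ \cite{anytime} show that horizon-free schedules with averaging can compete with tuned decay. On the other side, \cite{limits} reports that checkpoint merging can fail to replace decay in language model training, and Hu et al.\ \cite{hu} observe that EMA need not remove the bias of a constant step size. Theorem~\ref{thm:lower} applies to every function of the trajectory. Lower bounds from a single SGD trajectory have also been proved for a different target, the limiting covariance \cite{bns}.

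\paragraph{Bias Expansions and Extrapolation.} Dieuleveut, Durmus and Bach \cite{ddb} expanded the stationary bias of SGD in the step size and applied Richardson--Romberg extrapolation, following the numerical analysis of diffusions \cite{talay}. Later work gives finite-sample bounds \cite{sheshukova}, higher-order extrapolation for linear stochastic approximation \cite{huo}, and Gaussian approximations \cite{keslin}. Algorithm~\ref{alg:rr} and the use of a Poisson equation to analyze it belong to this literature. Our contribution there is the bound uniform in $d$ and $\delta$, together with its optimality. These methods all need several step sizes. To our knowledge, the minimax rate at a single step size, and its dependence on the dimension, were not previously known.

\paragraph{Cumulants and High-Dimensional Estimation.} Haldane \cite{haldane} expanded the mode of a nearly normal scalar law in its cumulants. Proposition~\ref{prop:expansion} is in that spirit, although $\mustar$ need not be the mode and the stationary law has no explicit form. Expansions with explicit dimension dependence under operator norm assumptions appear in work on Laplace's method \cite{katsevich} and on bias reduction for smooth functionals \cite{kz}. Our variance analysis uses the decomposition familiar from $U$-statistics and higher-order influence functions \cite{robins}. The cumulant bounds rest on the forest formula of constructive field theory \cite{bk,ar}. A staircase in powers of $d$ also occurs in kernel regression \cite{gmmm}, where the target is an entire function.

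\section{Discussion}

For the class $\cP_d$, post-processing is an expensive substitute for changing the learning rate. A constant learning rate run does contain the information needed to correct its own bias, but extracting each order costs a factor of $d$. A small deliberate variation of the learning rate supplies the same information more cheaply. This quantifies one form of the co-design proposed in \cite{bema}.

Our assumptions leave several questions open. The noise in $\cP_d$ is well conditioned in all $d$ directions, and we do not know which effective dimension replaces $d$ when its spectrum decays. Our constants grow with $k$, and we have not optimized the requirement $s\ge6k+2$. We do not know whether the rate of Theorem~\ref{thm:upper} can be attained with $O(d)$ memory. Finally, we treat plain SGD on strongly convex losses and report no experiments. Momentum, adaptive preconditioning and nonconvex losses remain to be studied.

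\appendix
\section{Additional Results and Proofs}\label{app:proofs}

We first establish properties of the stationary chain. We then prove the lower bound, the expansion of the minimizer, and the two upper bounds.

\subsection{Technical Preliminaries}

In this subsection $G\in\cP_d$ and the learning rate is the constant $\eta$. Every statement also holds with any $\gamma\in(0,\eta]$ in place of $\eta$.

We use the Gaussian Poincar\'e inequality $\Var F(\xi)\le\E|\nabla F(\xi)|^2$, and the fact that an $L$-Lipschitz function of $\xi$ is sub-Gaussian with variance proxy $L^2$ \cite{blm}. Hence, for each $\theta$, the noise $\zeta=G(\theta,\xi)-h(\theta)$ is $\beta$-sub-Gaussian in every direction, has covariance at most $\beta^2\bI$, and satisfies $\|\zeta\|_p\le C\sqrt d$. We also use the martingale inequality of \cite{rx}: for $p\ge2$ and random vectors with $\E[Z\mid Y]=0$,
\begin{equation}\label{eq:mart}
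\|Y+Z\|_p^2\le\|Y\|_p^2+(p-1)\|Z\|_p^2 .
\end{equation}

\begin{lemma}\label{lem:moments}
The distance between two runs driven by the same noise contracts by the factor $1-\alpha\eta$ at each step. A run started at $x$ satisfies $\|\theta_t-\mustar\|_p\le|x-\mustar|+C\sqrt\rho$. There is a stationary law $\pi_\eta$, and $X\sim\pi_\eta$ satisfies
\[
\|X-\mustar\|_p\le C\sqrt\rho,\qquad \E h(X)=0,\qquad |m-\mustar|\le C\rho.
\]
\end{lemma}

\begin{proof}
Contraction follows from $\op{\bI-\eta\partial_\theta G}\le1-\alpha\eta$. By \eqref{eq:mart},
\[
\|\theta_{t+1}-\mustar\|_p^2\le(1-\alpha\eta)^2\|\theta_t-\mustar\|_p^2+C\eta^2d,
\]
which gives the moment bound. Runs started at $\mustar$ further and further in the past therefore converge in every $L^p$ to a stationary process. Taking means in \eqref{eq:sgd} gives $\E h(X)=0$. Taylor's theorem then gives $|\nabla h(\mustar)(m-\mustar)|\le C\,\E|X-\mustar|^2$, and $\nabla h(\mustar)\succeq\alpha\bI$.
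\end{proof}

Below, bounds for the stationary process are proved for a run started at $\mustar$ a finite time in the past. The constants do not depend on that time, so the bounds pass to the limit. For a sequence of vectors $a=(a_t)$, let $|a|_1,|a|_2,|a|_\infty$ be the $\ell^1,\ell^2,\ell^\infty$ norms of $(|a_t|)_t$.

\begin{lemma}\label{lem:deriv}
Let $X_t(x,\xi)$ be the state after $t$ steps from $x$ with noise sequence $\xi$. For $1\le j\le s$:
\begin{enumerate}
\item[(a)] $\op{\nabla_x^jX_t}\le C(1-\alpha\eta)^t$.
\item[(b)] $|\nabla_\xi^jX_t[a^1,\dots,a^j]|\le C\min\{|a^1|_\infty,\ \eta|a^1|_1\}\prod_{i\ge2}|a^i|_\infty$.
\item[(c)] The map $\xi\mapsto X_t$ is $C\sqrt\eta$-Lipschitz, and $\xi\mapsto(X_1,\dots,X_t)$ is $C$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
Any directional derivative $u_t$ of $X_t$ of order $j$ satisfies
\[
u_{t+1}=(\bI-\eta\partial_\theta G)u_t-\eta F_t .
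\]
For $j=1$, the forcing $F_t$ is zero in an $x$ direction and equals $\partial_\xi G\,a_t$ in a noise direction $a$. For $j\ge2$, it is a sum over partitions of the directions into at least two blocks. Each summand is a derivative of $G$ applied to the corresponding lower-order derivatives of $(X_t,\xi_t)$.

When $u_0=0$, the sequence $|u_t|$ is bounded by the convolution of $|F_t|$ with the kernel $\eta(1-\alpha\eta)^{t-1}$, $t\ge1$. The $\ell^1$, $\ell^2$ and $\ell^\infty$ norms of this kernel are at most $C$, $C\sqrt\eta$ and $\eta$. With $j=1$, Young's inequality gives (c). Part (a) is immediate for $j=1$. For $j\ge2$ it follows by induction, since then $|F_t|\le C(1-\alpha\eta)^{2t}$.

For (b), normalize $|a^i|_\infty=1$ for $i\ge2$. Induction on $j$ gives
\[
|F|_\infty+|u|_\infty\le C|a^1|_\infty,\qquad |F|_1+|u|_1\le C|a^1|_1 .
\]
For the second bound, use the $\ell^1$ estimate on the block containing $a^1$ and the $\ell^\infty$ estimate on the other blocks. Finally, $|u|_\infty\le\eta|F|_1$.
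\end{proof}

\begin{lemma}\label{lem:poincare}
Let $(X_t)$ be stationary, and let $\varphi:\R^d\to\R$ be $C^1$ with polynomially bounded gradient. Then, for every $n_0\ge1$,
\begin{equation}\label{eq:poincare}
\Var\varphi(X)\le C\eta\,\E|\nabla\varphi(X)|^2,\qquad
\Var\Big(\frac1{n_0}\sum_{t=1}^{n_0}\varphi(X_t)\Big)\le\frac C{n_0}\E|\nabla\varphi(X)|^2 .
\end{equation}
Moreover, $S_2$, $B_1$ and their inverses have operator norm at most $C$.
\end{lemma}

\begin{proof}
The bounds \eqref{eq:poincare} follow from Lemma~\ref{lem:deriv}(c) and the Gaussian Poincar\'e inequality. For a unit vector $u$, they show that $\ip uX$ and $\ip u{h(X)}$ have variance at most $C\eta$. This bounds $S_2$ and $B_1=\eta^{-1}\Cov(h(X),X)$. Stationarity gives
\[
\Var\ip uX\ \ge\ \Var\ip u{X-\eta h(X)}+\alpha\eta^2\ \ge\ \Var\ip uX-2\eta^2u^\top B_1u+\alpha\eta^2 .
\]
Thus $u^\top B_1u\ge\alpha/2$, which bounds $B_1^{-1}$. By Cauchy--Schwarz, $(u^\top B_1u)^2\le C\,u^\top S_2u$, which bounds $S_2^{-1}$.
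\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ema}]
Couple the run to a stationary one using the same noise. Past burn-in, their tail averages differ by at most $1/n$ in $L^2$. Applying \eqref{eq:poincare} to each coordinate gives $\E|\bar\theta-m|^2\le Cd/n$. Lemma~\ref{lem:moments} bounds $|m-\mustar|$.
\end{proof}

Concentration alone bounds a cumulant of order $j+1$ by $\eta^{(j+1)/2}$. We need the sharper bound $\eta^j$, which we obtain from the following form of the forest formula \cite{bk,ar}. Let $F_0,\dots,F_j$ be $C^j$ functions of a standard Gaussian vector $\xi$, with polynomially bounded derivatives. Then
\begin{equation}\label{eq:tree}
\kappa(F_0(\xi),\dots,F_j(\xi))=\sum_{\tau}\int_{[0,1]^{\tau}}\E\Big[\prod_{\{a,b\}\in\tau}\ip{\nabla_{\xi^a}}{\nabla_{\xi^b}}\prod_{a=0}^jF_a(\xi^a)\Big]dw .
\end{equation}
The sum is over trees $\tau$ on $\{0,\dots,j\}$, and $w$ assigns a weight to each edge. The vectors $\xi^a$ are jointly Gaussian and each is standard. For $a\ne b$, $\Cov(\xi^a,\xi^b)$ is $\bI$ times the smallest weight on the path from $a$ to $b$. To see how this follows from the usual statement, take polynomial $F_a$ and apply the forest formula to $\E\prod_aF_a(\xi^a)$ as a function of the correlations. Each forest term factors over its components, so the cumulant is the sum over trees. The general case follows by density of polynomials in Gaussian Sobolev spaces.

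\begin{lemma}\label{lem:cumulant}
Let $1\le j\le s$, and let $\varphi:\R^d\to\R$ be $C^j$ with polynomially bounded derivatives. For unit vectors $u_1,\dots,u_j$,
\[
\big|\kappa\big(\varphi(X),\ip{u_1}X,\dots,\ip{u_j}X\big)\big|\le C\eta^j\,\E\max_{1\le i\le j}\op{\nabla^i\varphi(X)} .
\]
In particular, $\op{S_{j+1}}\le C$ and $\op{B_j}\le C$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:tree} with $F_0=\varphi(X)$ and $F_a=\ip{u_a}X$. Root each tree at $0$ and contract from the leaves. A vertex $a\ne0$ receives one sequence from each child. It inserts them into a derivative of $F_a$ and passes the remaining slot to its parent. By Lemma~\ref{lem:deriv}(b) and the duality of $\ell^1$ and $\ell^\infty$, the $\ell^\infty$ norm of the outgoing sequence is at most $C\eta$ times the product of the incoming $\ell^\infty$ norms. The $j$ such vertices contribute $C\eta^j$.

At the root, the chain rule and the $\ell^\infty$ bound in Lemma~\ref{lem:deriv}(b) contribute $C\max_i\op{\nabla^i\varphi(X(\xi^0))}$. Since $\xi^0$ is standard, the inequality follows. For the last claim, note that $g$ can be replaced by $h(X)$ in the definition of $B_j$, because $\E[g\mid X]=h(X)$.
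\end{proof}

\begin{lemma}\label{lem:network}
The contraction of a network with $\ell$ independent cycles has operator norm at most $d^\ell$ times the product of the operator norms at its vertices. If the network has $e$ free legs, then
\begin{equation}\label{eq:euler}
\sum_{\text{vertices}}(\deg-2)=2\ell-2+e .
\end{equation}
\end{lemma}

\begin{proof}
Place unit vectors on the free legs and choose a spanning tree. There are $d^\ell$ choices of indices on the remaining edges. For each choice, contracting the tree from its leaves gives at most the product of the norms. For \eqref{eq:euler}, the degrees sum to $e$ plus twice the number of edges, and the number of edges exceeds the number of vertices by $\ell-1$.
\end{proof}

\subsection{Lower Bound on the Minimax Error}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Translate coordinates so that $f_0$ is minimized at $0$. Then $|\theta_0|\le\sqrt\rho$. Let $h_0=\nabla f_0$, let $X\sim\pi_\eta$ for the problem $G_0$, and put $r^2=\E|X|^2$. Lemmas~\ref{lem:moments} and~\ref{lem:poincare} give $c\rho\le r^2\le C\rho$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi(0)=1$ that vanishes on $[1,\infty)$. For $u\in\{\pm d^{-1/2}\}^d$ and a small constant $c_0$, define
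\[
\Delta_u(\theta)=\varepsilon\ip u\theta V(\theta)^k\chi(|\theta|^2),\qquad V(\theta)=1-\frac{|\theta|^2}{r^2},\qquad
\varepsilon=c_0\min\Big\{\rho^k,\sqrt{dD^k/n}\Big\}.
\]
The derivatives of $\ip u\theta(r^2-|\theta|^2)^k\chi(|\theta|^2)$ of orders $1,\dots,s+1$ have operator norm at most $C$. Those of $\Delta_u$ are therefore at most $Cc_0\le\alpha/8$.

\emph{The minimizer determines $u$.} Let $\mu_u$ minimize $f_0+\Delta_u$. Since $\nabla\Delta_u(0)=\varepsilon u$, strong convexity gives $|\mu_u|\le2\varepsilon/\alpha$. Hence
\[
|h_0(\mu_u)+\varepsilon u|=|\nabla\Delta_u(\mu_u)-\nabla\Delta_u(0)|\le\varepsilon/4 .
\]
Given an estimate $\muhat$, put $\widehat u=-h_0(\muhat)/\varepsilon$. Then
\begin{equation}\label{eq:decode}
|\widehat u-u|\le\frac\beta\varepsilon|\muhat-\mu_u|+\frac14 .
\end{equation}

\emph{The trajectory stays near the shell.} Draw $u$ uniformly and run the procedure on $G_0+\nabla\Delta_u$. Using the noise $\xi_t$ and the learning rates $\eta_t$ of this run, define
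\[
y_{t+1}=y_t-\eta_t(h_0(y_t)+\bSigma\xi_t),\qquad x_{t+1}=x_t-\eta(h_0(x_t)+\bSigma\xi_t),
\]
where $y_0=\theta_0$ and $x_0\sim\pi_\eta$ is independent of everything else. The process $x_t$ is stationary and independent of $u$. Gaussian concentration with Lemma~\ref{lem:deriv}(c), and Khintchine's inequality, give
\[
\big\||x_t|-r\big\|_p+\|\ip u{x_t}\|_p\le Cr/\sqrt d .
\]
The difference $z_t=y_t-x_t$ satisfies
\[
z_{t+1}=z_t-\eta_t\big(h_0(y_t)-h_0(x_t)\big)+(\eta-\eta_t)h_0(x_t)+(\eta-\eta_t)\bSigma\xi_t .
\]
The last term is a martingale difference, because $\eta_t$ is chosen before $\xi_t$ is drawn. By \eqref{eq:mart} and convexity of the square,
\[
\|z_{t+1}\|_p^2\le\big((1-\tfrac{\alpha\eta}2)\|z_t\|_p+C\delta\eta r\big)^2+C\delta^2\eta^2d
\le(1-\tfrac{\alpha\eta}2)\|z_t\|_p^2+C\eta\delta^2r^2 .
\]
Put $w_t^2=(1-\alpha\eta/2)^t+1/D$. Since $\|z_0\|_p\le Cr$, we obtain $\|z_t\|_p\le Crw_t$. Thus, for every $p$,
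\[
\|y_t\|_p\le Cr,\qquad \|V(y_t)\|_p\le Cw_t,\qquad\|\ip u{y_t}\|_p\le Crw_t .
\]

\emph{The trajectory reveals little about $u$.} Suppose first that $k\ge1$. Then
\[
|\nabla\Delta_u(y)|\le C\varepsilon\Big(|V(y)|^k+|V(y)|^{k-1}\frac{|\ip uy|\,|y|}{r^2}\Big),
\]
so H\"older's inequality gives $\E|\nabla\Delta_u(y_t)|^2\le C\varepsilon^2w_t^{2k}$. Since $\nabla\Delta_u$ is $(\alpha/8)$-Lipschitz,
\[
|\theta_{t+1}-y_{t+1}|\le(1-\alpha\eta/4)|\theta_t-y_t|+\eta|\nabla\Delta_u(y_t)| .
\]
Young's inequality yields $\sum_{t<n}|\theta_t-y_t|^2\le C\sum_{t<n}|\nabla\Delta_u(y_t)|^2$. Using the Lipschitz bound once more,
\[
\sum_{t<n}\E|\nabla\Delta_u(\theta_t)|^2\le C\varepsilon^2\Big(\frac1\eta+\frac n{D^k}\Big)\le Cc_0^2\,d,
\]
where we used $\rho^{2k}/\eta\le d$. For $k=0$ the same final bound follows directly from $|\nabla\Delta_u|\le C\varepsilon$.

Compare the law of the observations with their law under $G_0$. By the chain rule for relative entropy and $\bSigma\bSigma^\top\succeq\alpha\bI$, the mutual information between $u$ and the observations is at most $(2\alpha)^{-1}\sum_t\E|\nabla\Delta_u(\theta_t)|^2$. This is at most $d/8$ when $c_0$ is small.

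The coordinates of $u$ are independent, so the informations $I_i$ about the individual coordinates sum to at most $d/8$. By Pinsker's inequality, any guess of the sign of $u_i$ fails with probability at least $1/2-\sqrt{I_i/2}$. These failure probabilities average at least $1/4$, and each failure of the sign of $\widehat u_i$ adds at least $1/d$ to $|\widehat u-u|^2$. Thus $\|\widehat u-u\|_2\ge1/2$, and \eqref{eq:decode} gives $\|\muhat-\mu_u\|_2\ge\varepsilon/(4\beta)$. This holds on average over $u$, and hence for some $u$.

Finally, take $f_0=|\theta|^2/2$ and $\bSigma=\bI$. All the perturbed problems then belong to $\cP_d$, which gives the bound on $\cR_n$.
\end{proof}

\subsection{Expansion of the Minimizer}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
Let $p=4k+1$, $v=m-\mustar$, and $H_i=\nabla^ih(\mustar)$ for $1\le i\le p$. The tensor $H_i$ has one output slot and $i$ symmetric input slots. During the proof, vertices may also carry $v$, $H_i$, or $S_j$ with $j\le6k+1$.

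Define the \emph{order} of a network to be its number of independent cycles plus its number of $v$ vertices. By Lemmas~\ref{lem:moments}, \ref{lem:poincare}, \ref{lem:cumulant} and~\ref{lem:network}, the value of a fixed network of order $o$ has operator norm at most $C\rho^o$. All remainders below are measured in operator norm.

\emph{A system of equations.} Write $h=h_p+\psi$, where $h_p$ is the Taylor polynomial of degree $p$ at $\mustar$. Then $\op{\nabla^i\psi(x)}\le C|x-\mustar|^{p+1-i}$ for $0\le i\le p$. For $1\le j\le2k$, Lemma~\ref{lem:cumulant} shows that $\psi$ contributes $O(\rho^{(p+1-j)/2})=O(\rho^{k+1})$ to $B_j$. Its contribution to $B_0:=\E h(X)=0$ is also $O(\rho^{k+1})$.

For the contribution of $h_p$ we use the Leonov--Shiryaev formula \cite{ls}. It states that $\kappa(Y_1\cdots Y_i,Z_1,\dots,Z_j)$ is a sum over the partitions of these $i+j$ variables in which every block contains some $Y$. Each partition contributes the product of the joint cumulants of its blocks. Applying this to the coordinates of $X-\mustar$ gives
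\begin{equation}\label{eq:system}
B_j=\sum_{i=1}^p\frac1{i!}\sum_\sigma\val(\mathcal N_\sigma)+O(\rho^{k+1}),\qquad0\le j\le2k .
\end{equation}
The network $\mathcal N_\sigma$ has a vertex $H_i$, whose output slot is free, and one vertex for each block of the partition $\sigma$. A block containing $a\ge1$ of the $Y$'s and $b$ of the $Z$'s has $a$ edges to $H_i$ and $b$ free legs. It carries $S_{a+b}$, or $v$ if $a+b=1$. The powers of $\eta$ agree, because $\sum(a+b-1)-j=\sum(a-1)$ is the number of independent cycles of $\mathcal N_\sigma$.

\emph{A rule for $H_j$.} Let $1\le j\le2k$. A term of order zero in \eqref{eq:system} has $a=1$ and $b\ge1$ in every block, so $i\le j$. The terms of order zero with $i=j$ sum to $H_j$ with $S_2$ applied to each input slot. Applying $\bQ$ to those slots, we may solve for $H_j$. Up to $O(\rho^{k+1})$, this expresses $H_j$ as a linear combination of networks of three kinds:
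\begin{enumerate}
\item[(i)] $B_j$ with $\bQ$ attached to each of its last $j$ slots;
\item[(ii)] networks of order zero whose only $H$ vertex is some $H_i$ with $i<j$;
\item[(iii)] networks of order at least one.
\end{enumerate}

\emph{A rule for $v$.} For $j=1$, the rule above says that $H_1$ equals $B_1\bQ=\bJ^{-1}$ plus networks of order at least one, up to the remainder. For $j=0$, equation \eqref{eq:system} says that $H_1v$ equals $-\frac\eta2H_2[S_2]$ plus networks of order at least two, up to the remainder. Combining the two,
\begin{equation}\label{eq:vrule}
v=-\frac\eta2\,\bJ H_2[S_2]+(\text{networks of order at least two})+O(\rho^{k+1}).
\end{equation}

\emph{Rewriting.} Start from the network consisting of the single vertex $v$. Whenever a network contains $v$ or some $H_j$, replace one such vertex using its rule. Discard the remainder and all networks of order greater than $k$. Substitution adds the numbers of independent cycles, so it is consistent with our definition of value.

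The rule for $H_j$ is available whenever it is needed. Indeed, each retained network has one free leg, and its only vertices of degree one carry $v$. By \eqref{eq:euler}, the sum of $\deg-2$ over its other vertices is $2\ell-1+\#v\le2k-1$. Every degree is therefore at most $2k+1$, so $j\le2k$.

The rewriting terminates. Each step produces finitely many networks, and for each of them the triple of nonnegative integers
\[
\big(k-\text{order},\ \ \#v,\ \ \text{sum of the indices of the $H$ vertices}\big)
\]
strictly decreases in lexicographic order. The number of steps depends only on $k$. By Lemma~\ref{lem:network}, each discarded term is $O(\rho^{k+1})$. Let $\Psi_k$ be the resulting combination, so that $v=\Psi_k+O(\rho^{k+1})$. The order never decreases and no $v$ remains, so each network in $\Psi_k$ has between $1$ and $k$ independent cycles. The degree bound gives the stated ranges of $j$.
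\end{proof}

For $k=1$, substituting the rules for $H_2$ and $H_1$ into \eqref{eq:vrule} gives
\[
v=-\frac\eta2\big(\bJ B_2[\bQ]-S_3[\bQ]\big)+O(\rho^2).
\]
Third cumulants are central moments, $\E g=0$, and $\E M=d$, so this is \eqref{eq:first}.

\subsection{Estimation at a Constant Learning Rate}

In the next two lemmas, $\widehat P$ is the empirical law of $n_0\ge cn$ consecutive pairs $(X_t,g_t)$ from the stationary process. The first lemma controls the preliminary estimates.

\begin{lemma}\label{lem:pilot}
If $T\ge d$, the matrices $\widehat S,\widehat B$ computed under $\widehat P$ satisfy
\[
\E\op{\widehat S-S_2}^2+\E\op{\widehat B-B_1}^2\le Cd/T .
\]
\end{lemma}

\begin{proof}
Fix $z\ge1$ and put $\omega=\eta(\sqrt{z/T}+z/T)$. Let $\varphi$ be $C$-Lipschitz with $\E\varphi(X)=0$. The variable $(n_0^{-1}\sum_t\varphi(X_t)^2)^{1/2}$ has second moment at most $C\eta$, and it is a $C/\sqrt n$-Lipschitz function of the noise. Hence, with probability at least $1-Ce^{-z}$,
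\[
\Big|\frac1{n_0}\sum_t\varphi(X_t)^2-\E\varphi(X)^2\Big|\le C\omega .
\]
By polarization, the same holds for the product of two such functions. For unit vectors $u,w$, this covers $\ip u{X_t-m}\ip w{X_t-m}$ and $\ip u{h(X_t)}\ip w{X_t-m}$.

Next let $\zeta_t=g_t-h(X_t)$ and $b_t=\ip w{X_t-m}$. For every $\lambda$, the exponential of $\lambda\sum_t\ip u{\zeta_t}b_t-\frac12\lambda^2\beta^2\sum_tb_t^2$ has mean at most one. With probability at least $1-Ce^{-z}$ we have $\sum_tb_t^2\le C(T+z)$. Optimizing $\lambda$ gives $|n_0^{-1}\sum_t\ip u{\zeta_t}b_t|\le C\omega$ with probability at least $1-Ce^{-z}$.

Finally, centering at the empirical means subtracts a product of two centered averages. Each is $C/\sqrt n$-Lipschitz in the noise, so the product is at most $Cz/n\le C\omega$ with the same probability. Divide by $\eta$ and take a union bound over $u,w$ in a $1/4$-net of the sphere of size at most $9^d$. Integrating the tail bounds the expected squared errors by $C(d/T+d^2/T^2)$.
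\end{proof}

The fluctuations of empirical cumulants are described by Appell polynomials. Let $\Lambda(t,t')=\log\E e^{\ip tX+\ip{t'}g}$, and consider the generating function
\[
\exp\big(\ip tx+\ip{t'}g-\Lambda(t,t')\big).
\]
Let $\sA_j(x)$ be its $j$th derivative in $t$ at $t=t'=0$. Let $\widetilde\sA_j(x,g)$ be the same with one additional derivative in $t'$. These tensors have $j$ and $j+1$ slots respectively.

\begin{lemma}\label{lem:appell}
Let $\sA$ be one of these tensors, with $e$ slots, where $1\le e\le 2k+1$. For every deterministic tensor $U$,
\[
\E\big\langle(\widehat P-P)(\sA),\,U\big\rangle^2\le C\,\frac{\eta^{e-1}}n\,\fro U^2 .
\]
\end{lemma}

\begin{proof}
We may assume that $U$ is symmetric in the $t$ slots. Write $U_a$ for $U$ with one $t$ slot fixed to the index $a$, and $U^b$ for $U$ with the $t'$ slot fixed to $b$. Put $\sA_j^h(x)=\widetilde\sA_j(x,h(x))$. The generating function shows that $\sA_0=1$, that $\E\sA_j(X)=0$ for $j\ge1$, and that $\E\sA_j^h(X)=0$ for $j\ge0$. It also gives
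\begin{gather*}
\widetilde\sA_j(x,g)=(g-h(x))\otimes\sA_j(x)+\sA_j^h(x),\qquad
\partial_a\ip{\sA_j}U=j\ip{\sA_{j-1}}{U_a},\\
\partial_a\ip{\sA_j^h}U=\sum_b\partial_ah_b\,\ip{\sA_j}{U^b}+j\ip{\sA_{j-1}^h}{U_a}.
\end{gather*}
Use $\op{\nabla h}\le\beta$ and the first inequality of \eqref{eq:poincare}. Induction on $j$ yields
\begin{align*}
\E|\nabla\ip{\sA_j}U|^2&\le C\eta^{j-1}\fro U^2,&\E\ip{\sA_j}U^2&\le C\eta^j\fro U^2,\\
\E|\nabla\ip{\sA_j^h}U|^2&\le C\eta^j\fro U^2,&\E\ip{\sA_j^h}U^2&\le C\eta^{j+1}\fro U^2 .
\end{align*}
The second inequality of \eqref{eq:poincare} now bounds the time averages of $\sA_j$ and $\sA_j^h$. The remaining terms $\ip{\zeta_t\otimes\sA_j(X_t)}U$ are martingale differences. Each has variance at most $\beta^2\sum_b\E\ip{\sA_j}{U^b}^2\le C\eta^j\fro U^2$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The case $k=0$ is Proposition~\ref{prop:ema}. If $k\ge1$ and $T<d$, then $d^{k+1}/n\ge\rho d/T\ge\rho^2$, and that proposition again suffices. Assume from now on that $k\ge1$ and $T\ge d$.

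\emph{Reduction to independent segments.} At the start of each segment, launch a copy of the chain from an independent stationary point and drive it with the noise of that segment. These copies are stationary and independent. On the second half of a segment, the true and copied pairs $(\theta_t,g_t)$ differ by at most $Ce^{-\alpha\eta n_0}$ in every $L^p$.

Given $\widehat\bQ,\widehat\bJ$, the estimator is a polynomial of bounded degree in these pairs. Since $d\le1/\eta\le n$, its coefficients have total size at most $n^C$. Replacing segments $1,\dots,N$ by their copies therefore changes it by at most $n^Ce^{-\alpha\eta n_0}\le1/n$ in $L^2$, provided $C_0$ is large. The same comparison extends Lemma~\ref{lem:pilot} to the true segment $0$. We may thus assume that $\widehat P_1,\dots,\widehat P_N$ come from stationary runs that are independent of each other and of $\widehat\bQ,\widehat\bJ$.

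\emph{Bias.} Let $\Phi(P)$ denote $m-\Psi_k$ with $\widehat\bQ,\widehat\bJ$ in place of $\bQ,\bJ$. When $C_1$ is large,
\[
\op{\widehat\bQ-\bQ}+\op{\widehat\bJ-\bJ}\le C\big(\op{\widehat S-S_2}+\op{\widehat B-B_1}\big).
\]
Indeed, this follows from Lemma~\ref{lem:poincare} if the errors on the right are below a small constant, and from the truncation otherwise. Every network in $\Psi_k$ has a cycle. By multilinearity and Lemma~\ref{lem:network}, the replacement changes $\Psi_k$ by at most $C\rho$ times the displayed error. Proposition~\ref{prop:expansion} and Lemma~\ref{lem:pilot} then give
\begin{equation}\label{eq:bias}
\E|\Phi(P)-\mustar|^2\le C\big(\rho^{2k+2}+\rho^2d/T\big)\le C\big(\rho^{2k+2}+d^2/n\big).
\end{equation}

\emph{Variance.} Condition on $\widehat\bQ,\widehat\bJ$ and put $\nu_a=\widehat P_a-P$. By construction, $\muhat_k$ is the symmetric multi-affine function of $\widehat P_1,\dots,\widehat P_N$ that agrees with $\Phi$ on the diagonal. Writing $\partial^r\Phi$ for directional derivatives in the measure, we obtain
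\[
\muhat_k-\Phi(P)=\sum_{r=1}^N\frac{(N-r)!}{N!}\sum_{a_1<\dots<a_r}\partial^r\Phi(P)[\nu_{a_1},\dots,\nu_{a_r}].
\]
The term $m$ in $\Phi$ contributes at most $Cd/n$ to the mean square. By the product rule, the rest is a sum of boundedly many terms $W$. Each is obtained from a network of $\Psi_k$ by distributing $r\ge1$ distinct directions $\nu_a$ among $x\le r$ of its cumulant vertices. We will show that $\E|W|^2\le Cd^{k+1}/n$.

Consider a vertex of degree $e$ that receives $r'\ge1$ directions. As a formal power series, the corresponding derivative of $\Lambda$ is
\[
(-1)^{r'-1}(r'-1)!\prod_a\nu_a\big(e^{\ip tX+\ip{t'}g-\Lambda(t,t')}\big).
\]
Since $\nu_a(1)=0$, the differentiated cumulant is a linear combination of tensor products $\bigotimes_a\nu_a(\sA)$, in which the $e$ slots are split into $r'$ nonempty groups. The second moment operator of a tensor product of independent tensors is the tensor product of their second moment operators. Apply Lemma~\ref{lem:appell} and include the normalization $\eta^{1-e}$. The second moment operator of the differentiated vertex is then at most
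\begin{equation}\label{eq:vertex}
C\eta^{2-2e}\,\eta^{e-r'}n^{-r'}=C\eta^{-(e-2)}T^{-r'}
\end{equation}
times the identity. Different vertices receive different directions, so they are independent.

Insert a vertex carrying the identity matrix on every edge and on the free leg. This changes neither the value nor the number $\ell$ of independent cycles. Now delete the differentiated vertices. What remains consists of $b$ connected deterministic pieces. Suppose that piece $i$ has $\ell_i$ independent cycles and $e_i\ge1$ free legs, and put
\[
y_i=2\ell_i-2+e_i .
\]
All degrees are at least two, so $y_i\ge0$ by \eqref{eq:euler}. A tensor with $e_i$ slots has squared Frobenius norm at most $d^{e_i-1}$ times its squared operator norm. By Lemma~\ref{lem:network}, the contraction of piece $i$ therefore has squared Frobenius norm at most $Cd^{y_i+1}$.

Applying \eqref{eq:euler} to the whole network shows that the sum of $e-2$ over the differentiated vertices is $2\ell-1-\sum_iy_i$. Combining this with \eqref{eq:vertex} and the prefactor $\eta^\ell$ gives
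\[
\E|W|^2\le C\,\eta^{1+\sum_iy_i}\,T^{-r}\prod_{i=1}^bd^{y_i+1}
=C\eta\,T^{-r}d^b\rho^{\sum_iy_i}\le C\eta\,T^{-r}d^b .
\]

It remains to count the pieces. Collapsing each piece to a point leaves a connected graph with $x+b$ vertices and $\sum_ie_i-1$ edges. Hence
\[
\ell+x=\sum_{i=1}^b(\ell_i+e_i-1).
\]
Each summand is at least one, because $y_i\ge0$ excludes $(\ell_i,e_i)=(0,1)$. Thus $b\le\ell+x\le k+r$, and
\[
\E|W|^2\le C\eta\,d^k(d/T)^r\le C\eta\,d^{k+1}/T=Cd^{k+1}/n .
\]
Together with \eqref{eq:bias}, this proves the theorem.
\end{proof}

\subsection{Extrapolation in a Window and the Minimax Rate}

For $\varphi:\R^d\to\R$, write $\pi_\gamma\varphi$ for its mean under $\pi_\gamma$, and define
\[
\|\varphi\|_{r,p}=\max_{0\le i\le r}\ \sup_x\ \frac{\op{\nabla^i\varphi(x)}}{(1+|x-\mustar|)^p}.
\]
We expand $\pi_\gamma$ around $\gamma=\eta$ instead of $\gamma=0$. This keeps the remainder small enough to be multiplied by the large extrapolation weights.

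\begin{lemma}\label{lem:taylor}
Let $j\ge0$ with $2j+2\le s$, and let $\varphi\in C^{2j+2}$ have $\|\varphi\|_{2j+2,p}\le1$. There is a polynomial $q$ of degree at most $j$ such that
\[
|\pi_\gamma\varphi-q(\gamma)|\le C\big(d(\eta-\gamma)\big)^{j+1}\qquad\text{for all }0<\gamma\le\eta .
\]
\end{lemma}

\begin{proof}
With $X_t(x)$ the chain at learning rate $\eta$ started from $x$, define
\[
L_\gamma\varphi(x)=\frac{\E\varphi(x-\gamma G(x,\xi))-\varphi(x)}\gamma,\qquad
R\varphi(x)=\eta\sum_{t\ge0}\big(\E\varphi(X_t(x))-\pi_\eta\varphi\big).
\]
Let $1\le r\le s$. By Lemmas~\ref{lem:moments} and~\ref{lem:deriv}(a), the derivatives of $x\mapsto\E\varphi(X_t(x))$ of orders $1,\dots,r$ are at most $C(1-\alpha\eta)^t(1+|x-\mustar|)^p\|\varphi\|_{r,p}$. This function has mean $\pi_\eta\varphi$ under $\pi_\eta$, so the gradient bound also controls its distance from $\pi_\eta\varphi$. Summing over $t$ gives $\|R\varphi\|_{r,p+1}\le C\|\varphi\|_{r,p}$. Since $L_\eta R\varphi=\pi_\eta\varphi-\varphi$ and $\pi_\gamma L_\gamma=0$,
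\begin{equation}\label{eq:resolvent}
\pi_\gamma\varphi=\pi_\eta\varphi+\pi_\gamma(L_\gamma-L_\eta)R\varphi .
\end{equation}
Writing $G=G(x,\xi)$, we also have
\[
\partial_\gamma^iL_\gamma\varphi(x)=(-1)^{i+1}\int_0^1a^i\,\E\,\nabla^{i+1}\varphi(x-a\gamma G)[G,\dots,G]\,da .
\]
The derivatives of $G$ are bounded, every $L^p$ norm of $G$ is at most $C(|x-\mustar|+\sqrt d)$, and $\gamma\sqrt d\le1$. For $1\le i\le r-1$ it follows that
\begin{equation}\label{eq:generator}
\|\partial_\gamma^iL_\gamma\varphi\|_{r-i-1,\,p+i+1}\le Cd^{(i+1)/2}\|\varphi\|_{r,p}\le Cd^i\|\varphi\|_{r,p}.
\end{equation}

We now induct on $j$. Taylor's theorem in $\gamma$ and \eqref{eq:generator} give
\[
(L_\gamma-L_\eta)R\varphi=\sum_{i=1}^j(\gamma-\eta)^i\varphi_i+\psi_\gamma,
\]
where the functions $\varphi_i$ do not depend on $\gamma$ and, with $p'=p+j+3$,
\[
\|\varphi_i\|_{2j+1-i,\,p'}\le Cd^i,\qquad\|\psi_\gamma\|_{0,p'}\le C\big(d(\eta-\gamma)\big)^{j+1}.
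\]
The moments of $\pi_\gamma$ around $\mustar$ are bounded uniformly in $\gamma$, so $\pi_\gamma\psi_\gamma$ is within the permitted error. For $j=0$, equation \eqref{eq:resolvent} finishes the proof. For $j\ge1$, note that $2j+1-i\ge2(j-i)+2$. Apply the induction hypothesis with $j-i$ to each $\varphi_i$, and substitute into \eqref{eq:resolvent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rr}]
Let $m_\gamma$ be the mean of $\pi_\gamma$. The $\lambda_i$ are the Lagrange weights for evaluation at zero. Thus $\sum_i\lambda_iq(\gamma_i)=q(0)$ for every polynomial $q$ of degree at most $k$, and $|\lambda_i|\le(k/\delta)^k$. As in Proposition~\ref{prop:ema}, the average taken in phase $i$ has mean squared distance at most $Cd/n$ from $m_{\gamma_i}$. Therefore
\[
\E\Big|\muhat-\sum_i\lambda_im_{\gamma_i}\Big|^2\le C\delta^{-2k}d/n .
\]
Fix a unit vector $u$ and apply Lemma~\ref{lem:taylor} with $j=k$ to $\varphi(x)=\ip u{x-\mustar}$. By Lemma~\ref{lem:moments}, $m_\gamma\to\mustar$ as $\gamma\to0$, so $|q(0)|\le C\rho^{k+1}$. Since $\sum_i\lambda_i=1$,
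\[
\Big|\Big\langle u,\sum_i\lambda_im_{\gamma_i}-\mustar\Big\rangle\Big|\le|q(0)|+C\delta^{-k}(\delta\rho)^{k+1}\le C\rho^{k+1}.
\]
Taking the supremum over $u$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Put $a_k=\rho^{2k}$ and $b_k=dD^k/n$. The first sequence is decreasing and the second is nondecreasing. The assumptions on $n$ give $b_0\le a_0$ and $b_{K+1}\ge a_{K+1}$. Let $k$ be the largest index in $\{0,\dots,K\}$ with $b_k\le a_k$. Then $b_{k+1}\ge a_{k+1}$, and Theorem~\ref{thm:lower} at orders $k$ and $k+1$ gives
\[
\cR_n\ge c\max\{b_k,a_{k+1}\}.
\]
Conversely, $\cR_n\le C(a_{k+1}+b_k)$. This follows from Theorem~\ref{thm:upper} if $D=d$ or $k=0$, and from Theorem~\ref{thm:rr} otherwise.

It remains to compare with the minimum over all orders. If $j<k$, then $a_{j+1}\ge a_k\ge\max\{b_k,a_{k+1}\}$. If $j>k$, then $b_j\ge b_{k+1}\ge\max\{b_k,a_{k+1}\}$. Hence $\min_j(a_{j+1}+b_j)$ is within a factor of two of $\max\{b_k,a_{k+1}\}$, which proves the theorem.
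\end{proof}

\end{document}
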